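# On the vanishing of the joint distribution function of scores and break-even probabilities in round-robin tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber's inequality, as extended by Malinovsky and Moon (2022), bounds the joint distribution function of the scores in a round-robin tournament with independent games by the product of its marginals. We show that the difference never exceeds 1/4, which is best possible. We also determine exactly which marginal probabilities allow the joint distribution function to vanish, provided that the largest probability of exceeding a threshold is at most 1/100 or at least 1/2. It follows that among $n\ge 460$ players someone reaches the average score with probability at least $t_n$, the root in $(0,1)$ of $t=(1-t)^{n-1}$, and that this value is attained.

## 1 Introduction and Background

Consider $n\ge2$ players, each pair of whom meet once. In the game between $i$ and $j$, player $i$ gains $X_{ij}\in\{0,1,\dots,m\}$ points and player $j$ gains $X_{ji}=m-X_{ij}$. The games are independent, and each has its own arbitrary distribution. This is the *generalized tournament* of Malinovsky and Moon (2022). Given thresholds $k_1,\dots,k_n$ for the scores $s_i=\sum_{j\ne i}X_{ij}$, write

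$$A_i=\{s_i\le k_i\},\qquad q_i=P(A_i),\qquad p_i=1-q_i,\qquad F=P(A_1\cap\dots\cap A_n),\qquad Q=q_1\cdots q_n .$$

**Result 1** (Huber (1963) for $m=1$; Malinovsky and Moon (2022)). *In every generalized tournament, $F\le Q$.*

Ross (2022) obtained a related inequality for binomial games. Malinovsky and Rinott (2023) strengthened Result 1 by proving that the scores are negatively associated in the sense of Joag-Dev and Proschan (1983). We ask how far $F$ can fall below $Q$, and for which marginals it can fall to zero.

The second question has a natural special case. Say that player $i$ *breaks even* if $s_i$ is at least the average score $\bar s=m(n-1)/2$. Someone always breaks even, so $F=0$ when every threshold is $\lceil\bar s\rceil-1$. How small can all the break-even probabilities be at once?

The union bound gives $F\ge1-\sum p_i$, so some player breaks even with probability at least $1/n$. Negative association alone gives no more (Example 2). Neither does the optimal local lemma of Shearer (1985), because every two scores may be dependent. Poisson approximation (Barbour et al., 1992) and the inequalities of Isaev et al. (2024) bound $F$ from below in terms of covariances or mixing coefficients. Malinovsky (2026) estimated these covariances for equally strong players.

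For three players the answer is classical. They fail to break even when $X_{31}>X_{12}$, $X_{12}>X_{23}$ and $X_{23}>X_{31}$, respectively, so the question is that of nontransitive dice. The next result is due to Trybuła (1961) for these events; see also Vuksanovic and Hildebrand (2020). For general events it is the density condition of Bondy et al. (2006) for triangles in tripartite graphs.

**Result 2.** *If $n=3$, $p_1\ge p_2\ge p_3$ and $F=0$, then $p_1\ge q_2q_3$. In particular, $p_1\ge(3-\sqrt5)/2$.*

Longer cycles of dice (Usiskin, 1964) correspond to a schedule in which each player meets only two neighbours. For general schedules the problem belongs to the variable version of the local lemma. He et al. (2017) expressed its boundary as a finite optimization problem and solved it for trees and cycles. We know of no explicit solution for the complete schedule with $n\ge4$.

In this work we prove that $F\ge2Q-\sqrt Q$ in every generalized tournament, so that $Q-F\le1/4$. Our main result extends the criterion of Result 2 to every $n$ when $\max p_i\le1/100$ or $\max p_i\ge1/2$, and shows that it is exact. For $n\ge460$ this settles the break-even problem and identifies the extremal structure. The range $1/100<\max p_i<1/2$ is left open for $n\ge4$.

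## 2 Main Results

We replace the tournament by a system of real arrays. The change of basis involved is standard (compare Valiant (2008)), and inequality (3) below is the Cauchy–Schwarz case of the inequality of Finner (1992). Zero-free regions for sums such as (1), depending on the maximum degree, were obtained by Regts (2018).

A *system* on the vertex set $[n]$ assigns to each pair $ij$ a finite set of labels containing $0$. It assigns to each vertex $i$ a real array $T_i$, indexed by the labellings of the pairs containing $i$. We require $T_i(0)=1$, where $0$ is the all-zero labelling. The *value* of the system is

$$Z=\sum_h\prod_{i=1}^nT_i(h),\tag{1}$$

where $h$ runs over the labellings of all pairs and $T_i$ reads only the labels at $i$. The system is *null* if $Z=0$.

All norms are Euclidean. Let $\mathbf e$ be the array that equals $1$ at the all-zero labelling and $0$ elsewhere. Put $\rho(V)=V(0)^2/\|V\|^2$, with $\rho(V)=0$ for the zero array. For a system we define

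$$q_i=\rho(T_i)=\|T_i\|^{-2},\qquad p_i=1-q_i,\qquad Q_S=\prod_{i\in S}q_i,\qquad Q=Q_{[n]}.$$

For a nonempty set $S$ of vertices, let $T_S$ be the array obtained by summing $\prod_{i\in S}T_i$ over the labels of the pairs inside $S$. It is indexed by the labellings of the pairs with exactly one end in $S$. Thus $T_{[n]}=Z$, and for proper $S$,

$$Z=\langle T_S,T_{[n]\setminus S}\rangle.\tag{2}$$

**Lemma 1.**

(a) *For a tournament with all $q_i>0$ there is a system with the same $q_i$ and with $Z=F/Q$.*

(b) *In every system, $|T_S(0)-1|\le Q_S^{-1/2}-1$. In particular, a null system has $Q\le1/4$.*

(c) *If $Q_S\ge1/2$, then $\rho(T_S)\ge Q_S$.*

(d) *If $U\perp V$, then $\rho(U)+\rho(V)\le1$. If $\rho(V)<1$, there is a unique shortest $U$ with $U(0)=1$ and $U\perp V$. It satisfies $\rho(U)=1-\rho(V)$, and $\rho(U)U$ is the orthogonal projection of $\mathbf e$ onto $V^\perp$.*

*Proof.* (a) For each game, choose an orthonormal basis of the functions of its outcome, with respect to its distribution. Give the constant function $1$ the label $0$. Let $T_i$ consist of the coefficients of $\mathbf 1_{A_i}/q_i$ in the product basis for the games of $i$. Then $T_i(0)=1$, and Parseval's identity gives $\|T_i\|^2=1/q_i$. When $E\prod_i(\mathbf 1_{A_i}/q_i)$ is expanded, a term survives only if the two players of each game use the same basis function. This gives (1).

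(b) For disjoint $S$ and $S'$, the array $T_{S\cup S'}$ is a matrix product of $T_S$ and $T_{S'}$. The Cauchy–Schwarz inequality gives $\|T_{S\cup S'}\|\le\|T_S\|\,\|T_{S'}\|$, and hence

$$\|T_S\|^2\le N:=1/Q_S.\tag{3}$$

Form $T_S^+$ in the same way from the arrays $|T_i|$. It dominates $|T_S|$ entrywise and also satisfies (3). Write $T_S^+(0)=1+a$. The all-zero labelling contributes $1$ to both $T_S(0)$ and $T_S^+(0)$, so $|T_S(0)-1|\le a\le\sqrt N-1$.

(c) Now $N\le2$, so $T_S(0)\ge1-a>0$. Comparing the remaining entries with those of $T_S^+$ gives

$$\|T_S\|^2-T_S(0)^2\le N-(1+a)^2\le(N-1)(1-2a)\le(N-1)T_S(0)^2 .$$

(d) Let $U'$ be the projection of $\mathbf e$ onto $V^\perp$, so that $U'(0)=\|U'\|^2=1-\rho(V)$. If $U\perp V$, then $U(0)^2=\langle U,U'\rangle^2\le\|U\|^2(1-\rho(V))$. When $U'\neq0$, equality holds exactly for the multiples of $U'$. ∎

**Theorem 1.** *In every generalized tournament, for all thresholds,*

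$$2Q-\sqrt Q\le F\le Q .$$

*Consequently $Q-F\le1/4$, and $F>0$ whenever $Q>1/4$. In both consequences the constant $1/4$ is best possible for every $n\geq 2$.*

*Proof.* The upper bound is Result 1, and we may assume $Q>0$. Lemma 1(a) and (b), with $S=[n]$, give $F/Q\ge2-Q^{-1/2}$. Hence $Q-F\le\sqrt Q-Q\le1/4$. Example 1 includes a tournament with $F=0$ and $Q=1/4$. ∎

**Theorem 2.** *Let $n\ge2$ and $1\ge p_1\ge\dots\ge p_n\ge0$, and suppose that $p_1\le1/100$ or $p_1\ge1/2$. The following statements are equivalent, where the choice of a tournament includes the choice of $m$.*

(i) *Some generalized tournament and thresholds have $P(s_i>k_i)=p_i$ for all $i$, and $F=0$.*

(ii) *In some generalized tournament, player $i$ breaks even with probability $p_i$ for all $i$.*

(iii) $p_1\ge(1-p_2)(1-p_3)\cdots(1-p_n)$.

The main step is to show that an extremal null system is a star. To avoid an extremum at the endpoint $p_1=1/100$, we compare $Q$ with the function

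$$g(x)=\max\{x(1-x),\ 110x^2(1-x)^{14}\},\qquad 0<x\le1/10 .$$

With $g'$ denoting the right derivative, it satisfies

$$g(x)=x(1-x)\ \text{ for }x\le\tfrac1{100},\qquad g(\tfrac1{10})>\tfrac14,\qquad (1-x)\frac{g'(x)}{g(x)}\le\frac2x-16\ \text{ for }x<\tfrac1{10}.\tag{4}$$

To check this, note that the ratio of the second expression to the first is $110x(1-x)^{13}$. This ratio increases up to $x=1/14$ and then decreases. It is below $0.97$ at $1/100$ and above $1$ at $1/10$. Also $g(1/10)=0.2516\ldots$. For the second expression, $(1-x)$ times the logarithmic derivative equals $2/x-16$. For the first it equals $1/x-2$. The first expression can attain the maximum only when $x<1/14$, and there $1/x-2<2/x-16$.

Call $(T,x)$ *admissible* if $T$ is a null system, $0<x\le1/10$, and $p_i\le x$ for all $i$. By Lemma 1(b), this implies

$$(1-x)^n\le Q\le1/4,\tag{5}$$

and in particular $n\ge3$. Call an admissible $(T,x)$ *critical* if:

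- (C1) $x<1/10$, and $(T,x)$ maximizes $Q/g(x)$ among the admissible choices with the same vertices and label sets;
- (C2) $p_i>0$ for every $i$;
- (C3) $\rho(T_R)>x$ for every set $R$ of $n-2$ vertices.

A pair $jk$ is *active* if $T_j$ or $T_k$ has a nonzero entry at which the label of $jk$ is not $0$. The following two assertions are proved in Appendices A and B.

**Assertion 1.** *If $(T,x)$ is critical, then $T_S(0)>0$ for every nonempty proper subset $S$, and there are weights $w_i>0$ such that*

$$T_{[n]\setminus\{i\}}=w_i(\mathbf e-q_iT_i).\tag{6}$$

**Assertion 2.** *If $(T,x)$ is critical and $jk$ is active, then $\max(w_j/w_k,\,w_k/w_j)>1/x-7$.*

**Lemma 2.** *If $(T,x)$ is critical, then some vertex belongs to every active pair.*

*Proof.* Let $l$ be a vertex of least weight, and call $j$ *heavy* if $w_j>(1/x-7)w_l$. Since $1/x-7>3$, the vertex $l$ is not heavy. By Assertion 2 every active pair contains a heavy vertex. It therefore suffices to rule out two distinct heavy vertices $j$ and $j'$.

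For $\varepsilon_i$ near $0$, replace $T_i$ by

$$\mathbf e+r_i(T_i-\mathbf e),\qquad r_i=\left(\frac{\exp(\varepsilon_i)-q_i}{p_i}\right)^{1/2}.$$

This changes $q_i$ to $q_i\exp(-\varepsilon_i)$. At the original system, (2) and (6) give

$$\frac{\partial Z}{\partial r_i}=\langle T_i-\mathbf e,\,T_{[n]\setminus\{i\}}\rangle=-w_ip_i,\qquad \frac{dr_i}{d\varepsilon_i}=\frac1{2p_i}.$$

Hence $\partial Z/\partial\varepsilon_i=-w_i/2$.

Take $\varepsilon_j=\varepsilon_{j'}=\varepsilon>0$ and leave all vertices other than $j,j',l$ unchanged. By the implicit function theorem, the system remains null for a choice

$$\varepsilon_l=-\frac{w_j+w_{j'}}{w_l}\,\varepsilon+o(\varepsilon).$$

For small $\varepsilon$ it is admissible together with $x_\varepsilon=1-(1-x)\exp(-\varepsilon)$. At $\varepsilon=0$, the derivative of $\log Q$ is

$$\frac{w_j+w_{j'}}{w_l}-2>\frac2x-16 .$$

By (4), the right derivative of $\log g(x_\varepsilon)$ is at most $2/x-16$. Thus $Q/g$ increases, contrary to (C1). ∎

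**Lemma 3.** *Every admissible $(T,x)$ satisfies $Q\le g(x)$.*

*Proof.* Suppose not, and take a counterexample with the fewest vertices. Fix its label sets. The admissible choices of $(T,x)$ form a compact set, because $\|T_i\|^2\le10/9$ and (5) keeps $x$ away from $0$. Choose one that maximizes $Q/g(x)$. This ratio exceeds $1$. We show that $(T,x)$ is critical.

By (4) and (5) we have $x<1/10$, which gives (C1).

If $p_i=0$, then $T_i=\mathbf e$. Delete $i$ and fix the labels of all pairs containing $i$ to be $0$. The value is unchanged and no norm increases, so we obtain a smaller counterexample. This proves (C2).

Next let $R=[n]\setminus\{j,k\}$. The arrays $T_R$ and $T_{\{j,k\}}$ are orthogonal by (2), and $q_jq_k\ge0.81$. Lemma 1(c) and (d) give $\rho(T_R)\le1-q_jq_k$. Merge $j$ and $k$ into one vertex, whose label with each $i\in R$ is the ordered pair of the two old labels. Give this vertex the shortest array $U\perp T_R$ with $U(0)=1$. The result is a null system on $n-1$ vertices with product

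$$Q_R\,(1-\rho(T_R))\ge Q>g(x).$$

By minimality it is not admissible together with $x$. The new vertex has $p=\rho(T_R)$, so $\rho(T_R)>x$. This proves (C3).

By Lemma 2, some vertex $c$ belongs to every active pair. Put $S=[n]\setminus\{c\}$. For $i\in S$, the array $T_i$ vanishes unless all its labels other than that of $ic$ are $0$. Hence $T_S$ is a tensor product and $\rho(T_S)=Q_S$. Since $T_S\perp T_c$, Lemma 1(d) gives $Q_S\le p_c$. Therefore

$$Q\le p_cq_c\le x(1-x)\le g(x),$$

a contradiction. ∎

*Proof of Theorem 2.* Example 1 shows that (iii) implies (ii). The thresholds $k_i=\lceil\bar s\rceil-1$ show that (ii) implies (i).

Assume (i), so that $p_1>0$. If $p_1=1$, then (iii) is trivial. Otherwise Lemma 1(a) provides a null system with the given $p_i$. Put $S=\{2,\dots,n\}$.

If $p_1\le1/100$, then Lemma 3 with $x=p_1$ and (4) give $q_1Q_S\le p_1q_1$. This is (iii).

If $p_1\ge1/2$ and (iii) fails, then $Q_S>1/2$. Lemma 1(c) gives $\rho(T_S)\ge Q_S>p_1$. But $T_S\perp T_1$, so $\rho(T_S)\le p_1$ by Lemma 1(d), a contradiction. ∎

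**Comment 1.** Lemma 1(a) uses only that the games are independent and finite-valued, and that $A_i$ is determined by the games of player $i$. The lower bound in Theorem 1 and the implication from (i) to (iii) therefore hold for all such events. In particular, they apply to scoring rules that are not constant-sum, and to the degrees of a random graph with independent edges.

Let $t_n$ be the root in $(0,1)$ of $t=(1-t)^{n-1}$. Taking logarithms gives $t_n=(\log n-\log\log n+o(1))/n$.

**Corollary 1.** *Let $n\ge460$. In every generalized tournament some player breaks even with probability at least $t_n$, and this value is attained for $m=2n$. If no player's probability exceeds $t_n$, then there is a player $c$ such that, almost surely:*

1. *for each $i\ne c$, the game between $i$ and $c$ alone determines whether $i$ breaks even;*
2. *player $c$ breaks even exactly when nobody else does.*

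*Proof.* Since $0.99^{459}<0.01$, we have $x:=t_n<1/100$. Example 1 attains this value.

Suppose that all break-even probabilities are at most $x$, and let $T$ be the associated null system. Then $Q\ge(1-x)^n=g(x)$. Lemma 3 forces equality, so every $p_i$ equals $x$. This proves the lower bound.

Conditions (C1) and (C2) now hold. If (C3) failed, the merging step in the proof of Lemma 3 would give an admissible system with product at least $(1-x)^{n-1}>g(x)$, which is impossible. Thus $(T,x)$ is critical, and Lemma 2 provides a vertex $c$ in every active pair.

For $i\ne c$, the expansion of $\mathbf 1_{A_i}$ then involves only the game against $c$. This is statement 1. These events $A_i$ are therefore independent, and their intersection has probability $(1-x)^{n-1}=p_c$. The intersection is contained in the event that $c$ breaks even, which gives statement 2. ∎

The product in Huber's inequality is also a lower bound for a related probability.

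**Corollary 2.** *Let the games inside a nonempty proper set $S$ of players be played last. Let $H$ be the event that, just before these games, $\bigcap_{i\in S}A_i$ still has positive conditional probability. If $Q_S\ge1/2$, or if $\max_{i\in S}p_i\le Q_S\le1/100$, then*

$$P\Big(\bigcap_{i\in S}A_i\Big)\le Q_S\le P(H).$$

*Proof.* The first inequality follows from Result 1. For the second, suppose that $P(H)<Q_S$. Regard all the outsiders as one player, whose game with $i\in S$ is the vector of the outside games of $i$. Assign to this player the complement of $H$. That event and the $A_i$, $i\in S$, have probability zero of occurring together. By Comment 1 they yield a null system.

If $Q_S\ge1/2$, Lemma 1(c) and (d) give $Q_S\le P(H)$. In the other case, Lemma 3 with $x=Q_S$ gives $Q_S(1-P(H))\le Q_S(1-Q_S)$. Both conclusions contradict the supposition. ∎

**Comment 2.** For $1/100<p_1<1/2$, condition (iii) still implies (i) and (ii). In the other direction we have proved only that $F=0$ implies $Q\le1/4$, and also $Q\le g(p_1)$ when $p_1\le1/10$. We do not know whether Theorem 2 holds throughout this range for $n\ge4$, or whether Corollary 1 holds for $4\le n<460$. Example 3 shows that arbitrary real arrays cannot be used to remove the restriction in Theorem 2 altogether.

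## 3 Examples

**Example 1** (One player against the field). Let $m=2n$, so that $\bar s=n(n-1)$. Every game among players $2,\dots,n$ is drawn, with $n$ points to each side. Fix $\theta\in[0,1]$, and for $j\ge2$ let

$$P(X_{j1}=n-1)=1-p_j,\qquad P(X_{j1}=n)=\theta p_j,\qquad P(X_{j1}=2n)=(1-\theta)p_j .$$

Player $j$ breaks even exactly when $X_{j1}\ge n$, which has probability $p_j$. Since $s_1-\bar s=\sum_{j\ge2}(n-X_{j1})$, player 1 breaks even exactly when no $X_{j1}$ equals $2n$. Hence

$$p_1=\prod_{j\ge2}(1-p_j+\theta p_j).$$

As $\theta$ varies, this takes every value from $\prod_{j\ge2}(1-p_j)$ to $1$. So (iii) implies (ii).

Now let $\theta=0$. The choice $p_2=\dots=p_n=t_n$ gives $p_1=t_n$, as required for Corollary 1. The choice $q_2\cdots q_n=1/2$ gives $F=0$ and $Q=1/4$, as required for Theorem 1.

For $\theta=0$ this is the familiar configuration that attains Shearer's bound for a star. With unequal thresholds it already occurs in Huber's model $m=1$. Fix the results among players $2,\dots,n$, and let $k_j$ be the number of those games that $j$ wins. Let $j$ beat player 1 with probability $p_j$, and take $k_1=n-2$.

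**Example 2** (Negative association alone). Give one point to a uniformly chosen player and none to the others. This multinomial vector is negatively associated (Joag-Dev and Proschan, 1983). With all thresholds equal to $0$, we have $F=0$, $p_i=1/n$ and $Q=(1-1/n)^n$. The lower bound of Theorem 1 fails for this vector when $n\ge3$, and condition (iii) fails too. Our bounds thus depend on the pairwise structure of the games and do not follow from negative dependence.

**Example 3** (A limitation of the method). Take three vertices with labels $\{0,1\}$, and place at each of them, in cyclic order, the matrix

$$M=\begin{pmatrix}1&\sqrt7/5\\-\sqrt7/5&1/5\end{pmatrix}.$$

Then $Z=\operatorname{tr}M^3=(\operatorname{tr}M)^3-3\operatorname{tr}M\det M=0$ and $\|M\|^2=8/5$. This null system has $p_1=3/8<25/64=q_2q_3$. It violates (iii), although by Result 2 no three-player tournament with $F=0$ does.

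## Appendix

### A Proof of Assertion 1

*Proof.* Suppose that $T_S(0)\le0$ for a nonempty proper subset $S$. Replace $T_i$ by $\mathbf e$ for $i\notin S$, and by $\mathbf e+r(T_i-\mathbf e)$ for $i\in S$. The value of the new system is continuous in $r$. It equals $1$ at $r=0$ and $T_S(0)$ at $r=1$, so it vanishes at some $r\in(0,1]$. For this $r$ no norm has increased, and by (C2) the norms outside $S$ have strictly decreased. This contradicts (C1).

Now let $V=T_{[n]\setminus\{i\}}$. We have $V(0)>0$ and $V\perp T_i$, so $\rho(V)\le p_i<1$. By (C1), $T_i$ is the shortest array that is orthogonal to $V$ and equals $1$ at $0$. Lemma 1(d) gives

$$q_iT_i=\mathbf e-\frac{V(0)}{\|V\|^2}\,V .$$

This is (6) with $w_i=\|V\|^2/V(0)$. ∎

### B Proof of Assertion 2

*Proof.* Let $R=[n]\setminus\{j,k\}$ and $z=T_R(0)>0$. Regard $\Phi=T_R/z$ as a matrix. Its rows are indexed by the labellings of the pairs joining $j$ to $R$, and its columns by those of the pairs joining $k$ to $R$. Then $\mathbf e^{\top}\Phi\,\mathbf e=1$, and (C3) gives $\|\Phi\|^2<1/x$.

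For each label $u$ of $jk$, let $a_u$ and $b_u$ be the corresponding slices of $T_j$ and $T_k$. Put $\omega_j=w_j/z$ and $\omega_k=w_k/z$. Equation (6) for $j$ and for $k$ reads

$$\Phi b_u=\omega_j(\mathbf 1_{\{u=0\}}\mathbf e-q_ja_u),\qquad \Phi^{\top}a_u=\omega_k(\mathbf 1_{\{u=0\}}\mathbf e-q_kb_u).\tag{7}$$

We use the nonzero labels to bound $\omega_j\omega_k$ from above, and the zero label to bound $\omega_j+\omega_k$ from below.

*Step (i): a nonzero label.* Since $jk$ is active, there is $u\ne0$ for which $a_u$ or $b_u$ is nonzero. By (7) both are nonzero, and $\Phi^{\top}\Phi\, b_u=\omega_j\omega_kq_jq_k\,b_u$. An eigenvalue of $\Phi^{\top}\Phi$ is at most its trace $\|\Phi\|^2$. Therefore

$$\omega_j\omega_k<\frac1{x(1-x)^2}.\tag{8}$$

*Step (ii): the zero label.* Write $a_0=\mathbf e+a$ and $b_0=\mathbf e+b$. The vectors $a$ and $b$ are orthogonal to $\mathbf e$, and their squared norms are at most $\tau=x/(1-x)$. Put

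$$\alpha=\omega_jp_j,\qquad\beta=\omega_kp_k,\qquad\delta=1-\alpha-\beta .$$

From (7) with $u=0$,

$$\mathbf e^{\top}\Phi b=\alpha-1,\qquad a^{\top}\Phi\,\mathbf e=\beta-1,\qquad a_0^{\top}\Phi b_0=\omega_j(1-q_j\|a_0\|^2)\ge0 .$$

Expanding the last expression shows that $a^{\top}\Phi b\ge\delta$.

Suppose that $\delta>0$. The matrices $\mathbf e\mathbf e^{\top}$, $\mathbf e b^{\top}$, $a\mathbf e^{\top}$ and $ab^{\top}$ are mutually orthogonal. Their squared norms are at most $1,\tau,\tau$ and $\tau^2$, respectively. Bessel's inequality gives

$$1+\frac{(1-\alpha)^2+(1-\beta)^2}{\tau}+\frac{\delta^2}{\tau^2}\le\|\Phi\|^2<\frac1x=1+\frac1\tau .$$

Since $(1-\alpha)^2+(1-\beta)^2=1+\delta^2-2\alpha\beta$, this simplifies to $\delta^2/x<2\alpha\beta$. By (8),

$$\delta^2<2x^3\omega_j\omega_k<\frac{2x^2}{(1-x)^2}.$$

Hence $\delta<1.5x/(1-x)$, which also holds trivially when $\delta\le0$. It follows that

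$$\omega_j+\omega_k\ge\frac{\alpha+\beta}{x}>\frac{1-2.5x}{x(1-x)}.\tag{9}$$

*Step (iii): the ratio.* Let $K=\max(w_j/w_k,\,w_k/w_j)$. By (8) and (9),

$$K+\frac1K=\frac{(\omega_j+\omega_k)^2}{\omega_j\omega_k}-2>\frac{(1-2.5x)^2}{x}-2=\frac1x-7+6.25x .$$

For $x\le1/10$, the number $K_0=1/x-7$ satisfies $K_0\ge3$ and $1/K_0\le10x/3<6.25x$. Thus $K+1/K>K_0+1/K_0$. The function $y+1/y$ increases on $[1,\infty)$, so $K>K_0$. ∎
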